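# Limits of Lazification for Deterministic Bilevel Conditional Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A lazy conditional gradient method asks its oracle only for a sufficiently good point. The expensive calls are the negative ones, in which the oracle must prove that no such point exists. For single-level smooth convex problems, $O(\log K)$ negative calls among $K$ preserve the classical $O(LD^2/K)$ guarantee. We show that this fails for convex simple bilevel problems. In dimension proportional to $K$, every deterministic method with feasible outputs that preserves this guarantee at both levels needs $\Omega(K)$ negative calls.

We then assume that the range of the upper-level objective is at most $\Gamma$ times its curvature bound. When $\log\Gamma$ is at most polynomial in $K$, the optimal number of negative calls for an $O(1/k)$ rate throughout the first $K$ calls is $\Theta\big(\log K\cdot\log(2+\log\Gamma/\log K)\big)$. A new method attains this bound.

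## 1 Introduction

### 1.1 Problem Description

We consider the simple bilevel problem

$$\min_x\ f_{\text{upper}}(x)\quad\text{s.t.}\quad x\in\arg\min_{z\in S}f_{\text{lower}}(z),\tag{1}$$

where both objectives are smooth and convex, and the compact convex set $S$ is accessed through linear subproblems. A weak separation oracle receives a linear objective and a threshold. In a *positive call* it returns any feasible point that beats the threshold, so a cache or an interrupted solver may be used. In a *negative call* it certifies that no such point exists, which may require a complete solve. We ask how few negative calls are compatible with the rate $O(1/K)$ at both levels.

### 1.2 Related Literature

Braun et al. [2] introduced weak separation into the conditional gradient method [3]. Their parameter-free method reaches accuracy $\epsilon$ with $O(\log(1/\epsilon))$ negative calls [2, Corollary 4.3]. The range of the objective plays no role once one exact step has been taken.

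For problem (1), Jiang et al. [8] minimise linear functions over $S$ intersected with a cutting plane. Giang [4] made the level of the cut adaptive. The resulting ACG-BiO method has gaps $O(L_{\text{upper}}D^2/K)$ and $O(L_{\text{lower}}D^2/K)$, where the $L$'s are smoothness constants and $D$ is the diameter of $S$. The same report proposes a lazy variant, RACG-BiO, whose guarantee is weaker than the single-level one in two ways. Its constant grows with the range of the objectives [4, Theorem 4.2]. Also, all of its calls can be negative, as happens when $f_{\text{upper}}$ is constant.

Later, Giang-Tran et al. [5] obtained the rate $O(K^{-1/2})$ at both levels with exact linear minimisation over $S$ alone. Bisection methods [12, 13] reach near-optimal rates with projection-type oracles. These works do not address negative calls.

The lower bounds of Jaggi [7] and Lan [9] count all linear minimisation calls. We use their sparsity argument together with a resisting oracle in the sense of Nemirovski and Yudin [10]; see Grimmer and Liu [6] for another resisting linear oracle. We know of no published lower bound on negative calls for problem (1).

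### 1.3 Contribution and Outline

Our lower bounds apply to deterministic methods with feasible outputs, in dimension $4K+2$. They allow arbitrary cuts, complete knowledge of both objectives, and knowledge of the lower-level optimal value.

1. We show that ACG-BiO cannot be lazified without weakening its guarantee. For a linear upper-level objective, its iterates never exceed the optimal upper-level value. A method with this property, a fixed budget of calls and at most $j$ negative calls has worst-case lower-level gap $\Omega(1/j)$, however large the budget is (Theorem 3.3).

2. Let $\Gamma$ bound the ratio between the range of $f_{\text{upper}}$ and its curvature bound, and let $\ell=\min\{K,\log(2+\log\Gamma/\log K)\}$. Maintaining the rate $O(1/k)$ up to call $K$ requires $\Omega(\ell\log(2K/\ell))$ negative calls (Theorem 3.5).

3. We give a method which, given $\Gamma$ and the curvature bounds, maintains this rate with an absolute constant and $O(\min\{K,\ell(\ell+\log K)\})$ negative calls (Theorem 4.6 and Corollary 4.7).

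The bounds match in the following regimes.

| Relative range | Optimal number of negative calls |
|---|---|
| $\Gamma\le K^{O(1)}$, which covers the guarantee of RACG-BiO | $\Theta(\log K)$ |
| $\log\Gamma\le K^{O(1)}$ | $\Theta(\log K\cdot\log(2+\log\Gamma/\log K))$ |
| $\log\Gamma\ge2^K$, which covers the guarantee of ACG-BiO ($\Gamma=\infty$) | $\Theta(K)$ |

A gap remains between the last two regimes.

Section 2 sets up the model and recalls the conditional gradient tools. Section 3 proves the lower bounds, and Section 4 presents and analyses the method.

## 2 Preliminaries

### 2.1 Assumptions and Definitions

Logarithms are to base 2, and $d_+=\max\{d,0\}$.

**Assumption 1.** In some norm on $\mathbb R^n$:

1. $S$ is convex and compact, with diameter at most $D$.
2. $f_{\text{upper}}$ and $f_{\text{lower}}$ are convex and continuously differentiable on $S$, and their gradients have Lipschitz constants $L_{\text{upper}}$ and $L_{\text{lower}}$.
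3. A point $x_0\in S$ and positive *curvature bounds* $C_{\text{upper}}\ge L_{\text{upper}}D^2$ and $C_{\text{lower}}\ge L_{\text{lower}}D^2$ are given.

**Assumption 2.** A number $\Gamma\in[1,\infty]$ is given such that
$$\max_Sf_{\text{upper}}-\min_Sf_{\text{upper}}\le\Gamma C_{\text{upper}}.$$

For $\Gamma=\infty$, Assumption 2 is void. Large values of $\Gamma$ arise when $f_{\text{upper}}$ is nearly linear. One can always arrange $\Gamma=1$ by enlarging $C_{\text{upper}}$, which gives a range-dependent guarantee like that of RACG-BiO.

**Definition 1.** Fix a solution $x^*$ of (1), with objective values $f^*_{\text{upper}}$ and $f^*_{\text{lower}}$. Put
$$f=f_{\text{upper}}/C_{\text{upper}},\qquad g=f_{\text{lower}}/C_{\text{lower}},\qquad f^*=f(x^*),\qquad g^*=g(x^*).$$
For $x\in S$ and $\mu\in[0,1]$, define
$$\operatorname{err}(x)=\max\{f(x)-f^*,\,g(x)-g^*\},\qquad F_\mu=g+\mu f,\qquad G_\mu(x)=F_\mu(x)-\min_SF_\mu .$$

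For $\varphi\in\{f,g\}$, $x,s\in S$ and $\alpha\in[0,1]$, Assumption 1 gives
$$\varphi(x+\alpha(s-x))\le\varphi(x)+\alpha\langle\nabla\varphi(x),s-x\rangle+\alpha^2/2.\tag{2}$$

### 2.2 Weak Separation Oracle

**Definition 2.** A *call* specifies a cut $H=\{s:\langle a,s\rangle\le b\}$, which may be the whole space, a vector $c$, and a threshold $\tau\in[-\infty,\infty)$.

- If some $s\in S\cap H$ has $\langle c,s\rangle<\tau$, the call is *positive*. The oracle returns an arbitrary such point.
- Otherwise the call is *negative*. The oracle returns a minimiser of $\langle c,\cdot\rangle$ over $S\cap H$, or reports that this set is empty.

With $\tau=\langle c,x\rangle-\Phi$, this is the oracle $\text{LPsep}_{S\cap H}(c,x,\Phi,1)$ as it is used in the analysis of RACG-BiO. Exact linear minimisation is the negative call with $\tau=-\infty$. The oracle's choices may depend on earlier calls, as they do with a cache.

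**Definition 3.** A *method* is deterministic. It knows both objectives, $x_0$, the curvature bounds and $\Gamma$, and it learns about $S$ only through calls. After $k$ calls it outputs a point $x_k$.

For a positive integer $B$, the method has *rate $B$ up to $K$* if
$$x_k\in S\quad\text{and}\quad\operatorname{err}(x_k)\le B/k\qquad\text{for all }B\le k\le K,$$
for every instance satisfying Assumptions 1 and 2 and every valid sequence of answers. We write $N_B(K,\Gamma)$ for the minimum, over such methods, of the worst-case number of negative calls among the first $K$.

For $K\ge2$ we abbreviate
$$\Lambda=2+\frac{\log\Gamma}{\log K},\qquad \ell=\min\{K,\log\Lambda\}.$$

### 2.3 Conditional Gradient Steps

For $x,s\in S$, let $d=\langle\nabla F_\mu(x),x-s\rangle$ and
$$\operatorname{Step}(\mu,x,s)=x+\tfrac12d_+(s-x).$$
The routine $\operatorname{Refine}(\mu,x,\epsilon)$ is one phase of the lazy method of [2]. It repeatedly calls the oracle with no cut, $c=\nabla F_\mu(x)$ and $\tau=\langle c,x\rangle-\epsilon$. After a positive answer $s$ it sets $x\leftarrow\operatorname{Step}(\mu,x,s)$. At the first negative answer it returns $x$.

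**Lemma 2.1.** *Suppose that Assumption 1 holds and $G_\mu(x)<1$.*

1. *The point $\operatorname{Step}(\mu,x,s)$ lies in $S$ and lowers $F_\mu$ by at least $d_+^2/4$. In particular, $d_+^2\le4G_\mu(x)$.*
2. *$\operatorname{Refine}(\mu,x,\epsilon)$ returns a point with $G_\mu\le\epsilon$, after one negative call and at most $4G_\mu(x)/\epsilon^2$ positive calls.*

*Proof.* By (2), a step of size $\alpha\in[0,1]$ lowers $F_\mu$ by at least $\alpha d-\alpha^2$. Taking $\alpha=1$ shows that $d<2$. Taking $\alpha=d_+/2$ then proves part 1.

In Refine, each positive call has $d>\epsilon$ and so gains at least $\epsilon^2/4$. At the negative call, convexity gives $G_\mu(x)\le\max_{s\in S}\langle c,x-s\rangle\le\epsilon$. □

We also need two routines with exact calls. Let $1/\epsilon$ be an integer. Each routine starts at $x_0$ and makes the updates $x\leftarrow x+\alpha_k(s-x)$, with $\alpha_k=2/(k+2)$, for $k=0,\dots,2/\epsilon-1$.

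- In $\operatorname{CG}(\epsilon)$, the point $s$ minimises $\langle\nabla g(x),\cdot\rangle$ over $S$.
- In $\operatorname{Cut}(\beta,\epsilon)$, it minimises $\langle\nabla f(x),\cdot\rangle$ over $\{s\in S:g(x)+\langle\nabla g(x),s-x\rangle\le\beta\}$.

**Lemma 2.2** (after [3, 4, 8]). *Under Assumption 1, the output of $\operatorname{CG}(\epsilon)$ has $G_0\le\epsilon$. If $\beta\ge g^*$, the output $x$ of $\operatorname{Cut}(\beta,\epsilon)$ satisfies*
$$g(x)\le\beta+\epsilon,\qquad f(x)\le f(v)+\epsilon\quad\text{for all }v\in S\text{ with }g(v)\le\beta .$$

*Proof.* By convexity, every such $v$ lies in every cut. Let $\delta_k$ be the value after $k$ updates of $G_0(x)$ in the first routine, or of $g(x)-\beta$ or $f(x)-f(v)$ in the second. In each case, (2) and convexity give $\delta_{k+1}\le(1-\alpha_k)\delta_k+\alpha_k^2/2$. Hence $(k+1)(k+2)\delta_{k+1}\le k(k+1)\delta_k+2$, and so $\delta_k\le2/(k+1)$ for $k\ge1$. □

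*Remark 2.1.* In the single-level problem of minimising $g$, one exact call gives $G_0\le1/2$. Applying Refine with $\epsilon=1/4,1/8,\dots$ then gives the rate $O(1/k)$ with $O(\log K)$ negative calls, whatever the range of $g$. This is the benchmark for Section 3.

## 3 Lower Bounds on Negative Calls

### 3.1 Proposed Construction

Fix $K$ and a method. We work in the Euclidean space $\mathbb R\times\mathbb R^{4K+1}$. Write points as $(u,z)$, call $u$ the *height*, and set
$$f_{\text{upper}}(u,z)=u,\qquad f_{\text{lower}}(u,z)=\|z\|^2,\qquad x_0=(1,e_0),\tag{3}$$
where $e_0$ is a unit vector.

The feasible region is built while the method runs. At call $k$, with cut normal $a_k$ and objective $c_k$, an adversary chooses a height $u_k\in[0,1]$ and two unit vectors $e_k,e_k'$. These vectors are orthogonal to each other, to all earlier vectors $e_i,e_i'$, and to the $z$-components of $a_1,c_1,\dots,a_k,c_k$. The choice is possible because the last two families contain $4k-1$ vectors in total. The adversary then answers as a valid oracle for the polytope
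$$S_k=\operatorname{conv}\big(\{x_0\}\cup\{(u_i,e_i),(1,e_i'):1\le i\le k\}\big).$$

**Definition 4.** A number $u^*\in[0,1]$ is *admissible after call $k$* if, for every negative call $i\le k$, all of $u_{i+1},\dots,u_k,u^*$ are at least $u_i$. In that case we put
$$S_k(u^*)=\operatorname{conv}(S_k\cup\{(u^*,0)\}).$$

**Lemma 3.1.** *Let $u^*$ be admissible after call $k$. Then $S=S_k(u^*)$ is a simplex of diameter at most $\sqrt3$, with $f^*_{\text{lower}}=0$ and $f^*_{\text{upper}}=u^*$. The first $k$ answers are valid for $S$.*

*Proof.* The $z$-components of the vertices are $0$ and an orthonormal family. Thus $S$ is a simplex of diameter at most $\sqrt3$, and $(u^*,0)$ is its only point with $z=0$. Positive answers remain valid because $S_i\subseteq S$.

Let call $i$ be negative, and put $\pi(x)=(\langle a_i,x\rangle,\langle c_i,x\rangle)$. By orthogonality, $\pi(u,z)=\pi(u,0)$ for every vertex $(u,z)$ created at call $i$ or later. By admissibility, every vertex of $S$ outside $S_i$ has height in $[u_i,1]$. Its image therefore lies on the segment joining $\pi(u_i,e_i)$ and $\pi(1,e_i')$. It follows that $\pi(S)=\pi(S_i)$. The subproblem of call $i$ thus has the same feasibility status and optimal value over $S$ as over $S_i$. □

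Each $S_i$ is a face of $S$. The adversary can therefore also meet the requirement that its answers be vertices of $S\cap H$.

**Lemma 3.2.** *Suppose that the output $x_k=(u,z)$ is feasible on every instance of the construction. Let $u^*\in(0,1/4]$ be admissible after call $k$, and suppose that at most $m\ge1$ of the heights $u_1,\dots,u_k$ are below $4u^*$. If $u\le2u^*$, then $\|z\|^2\ge1/(4m)$.*

*Proof.* The number $1$ is also admissible. By Lemma 3.1 and determinism, the same point $x_k$ lies in both $S_k(u^*)$ and $S_k(1)$. Its barycentric coordinates are determined by $z$, so they agree in the two simplices. Comparing heights shows that the vertex $(u^*,0)$ has weight zero.

All heights are nonnegative and $u\le2u^*$. Hence the vertices of height at least $4u^*$ have total weight at most $1/2$. The remaining weight lies on at most $m$ vertices with orthonormal $z$-components, and the Cauchy–Schwarz inequality gives the claim. □

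It remains to choose the heights. We take them from a *ladder* $\{4^{-R},\dots,4^{-1}\}$ of $R$ *rungs*, so that vertices revealed during long runs of positive calls end up too high to be useful. The splitting rule is the binomial recursion familiar from the egg-dropping puzzle.

**Algorithm 1:** Height rule.

> **Data:** counters $n_+,n_-\ge1$, block length $\sigma$, and a set $I$ of $\binom{n_++n_-}{n_-}$ consecutive rungs.
>
> While $n_+\ge1$ and $n_-\ge1$:
>
> 1. Let $I^{\uparrow}$ consist of the highest $\binom{n_++n_--1}{n_--1}$ rungs of $I$.
> 2. Use the height $\min I^{\uparrow}$ until a negative call occurs or $\sigma$ positive calls have occurred.
> 3. In the first case (a *negative block*), set $I\leftarrow I^{\uparrow}$ and $n_-\leftarrow n_--1$.
> 4. In the second case (a *positive block*), set $I\leftarrow I\setminus I^{\uparrow}$ and $n_+\leftarrow n_+-1$.

Pascal's rule preserves the identity $|I|=\binom{n_++n_-}{n_-}\ge1$. The sets $I$ are nested, so the following holds at the end of every block.

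**(H)** The heights of negative blocks are nondecreasing in time and no larger than any later height or $\min I$. The heights of positive blocks are at least $4\max I$.

In particular, $\min I$ is admissible, provided that all heights used before the rule started lie below its initial set $I$.

### 3.2 Complexity Analysis

**Theorem 3.3.** *Let $K\ge j\ge1$ and $R=\binom{K+j+1}{j+1}\le(K+1)^{j+1}$. Consider the objectives (3) on simplices in $\mathbb R^{4K+2}$ that contain $x_0$, have diameter at most $\sqrt3$, and have $f^*_{\text{lower}}=0$. Suppose that a deterministic method always makes $K$ calls, at most $j$ of them negative, and outputs a feasible point with*
$$f_{\text{upper}}(x_K)\le f^*_{\text{upper}}+4^{-R}.$$
*Then, for some such simplex and valid answers,*
$$f_{\text{lower}}(x_K)-f^*_{\text{lower}}\ge\frac1{4j}.$$

*Proof.* Run Algorithm 1 on the whole ladder with $n_+=K$, $n_-=j+1$ and $\sigma=1$. The counter $n_-$ cannot reach zero, since Lemma 3.1 would then give an instance with $j+1$ negative calls. Hence the rule supplies heights for all $K$ calls.

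After call $K$, take $u^*=\min I\ge4^{-R}$. On $S_K(u^*)$, the hypothesis says that $x_K$ has height at most $2u^*$. By (H), only the negative calls used heights below $4u^*$. Lemma 3.2 with $m=j$ completes the proof. □

*Remark 3.1.* The order $1/j$ is attained. With its cut level fixed at $0$ and $j$ exact calls, ACG-BiO has upper-level gap at most $0$ and lower-level gap at most $12/(j+1)$ on these instances [4, Lemma 3.2 and Proposition 3.4]. For this guarantee, no fixed number of additional positive calls improves the worst case by more than a constant factor.

To treat every $\Gamma$, we repeat the construction on successive time scales, with longer blocks.

**Proposition 3.4.** *Let $B,j,E,k_0$ be positive integers and $M=136B$. If*
$$(k_0+j)M^E\le K\qquad\text{and}\qquad2EM^j\le\log(\Gamma k_0),\tag{4}$$
*then $N_B(K,\Gamma)\ge jE$.*

*Proof.* Fix a method of rate $B$ up to $K$. Put $P=49Bj$ and $R=E\binom{P+j}{j}$. Since $\binom{P+j}{j}\le(50\mathrm eB)^j\le M^j$, condition (4) gives $4^R\le\Gamma k_0$. The constructed instances therefore satisfy Assumptions 1 and 2 with
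$$C_{\text{lower}}=6,\qquad C_{\text{upper}}=k_04^{-R}.$$

Use height $0$ for the first $k_0$ calls. Then divide the ladder into $E$ equal intervals and run one *phase* on each, from the lowest to the highest. A phase that begins after $T$ calls is Algorithm 1 with
$$n_+=P,\qquad n_-=j,\qquad\sigma=\lceil T/j\rceil .$$
Since $T\le j\sigma\le T+j$, the phase lasts at most $(P+j)\sigma\le50B(T+j)$ calls. Thus each phase multiplies $T+j$ by at most $M$. By (4), all phases end by call $K$.

Suppose that a phase ends at call $k$ with $n_+=0$. Then $k\ge P\sigma=49Bj\sigma\ge Bk_0$. Take $u^*=\min I$, which is admissible. On $S_k(u^*)$, the guarantee of the method for $x_k=(u,z)$ reads
$$u\le u^*+\frac{Bk_04^{-R}}k\le2u^*,\qquad\|z\|^2\le\frac{6B}k\le\frac6{49j\sigma}.$$
By (H), heights below $4u^*$ occur only before the phase or in its negative blocks. There are at most $T+j\sigma\le2j\sigma$ such calls. Lemma 3.2 gives $\|z\|^2\ge1/(8j\sigma)$, a contradiction.

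Every phase therefore ends with $n_-=0$, and so contains $j$ negative calls. After the last phase, Lemma 3.1 with $u^*=1$ gives a single instance on which all $jE$ of them occur. □

**Theorem 3.5.** *For every positive integer $B$ there are constants $c_B>0$ and $K_B$ such that, for all $K\ge K_B$ and $\Gamma\in[1,\infty]$,*
$$N_B(K,\Gamma)\ge c_B\,\ell\log(2K/\ell).$$
*The bound holds already for the objectives (3) on simplices in $\mathbb R^{4K+2}$ with $f^*_{\text{lower}}=0$.*

*Proof.* Let $M=136B$ and suppose that $\log K\ge16M$. Choose
$$k_0=\lceil\sqrt K\rceil,\qquad j=\Big\lceil\frac\ell{M^2}\Big\rceil,\qquad E=1+\Big\lfloor\frac{\log(K/\ell)}{16M}\Big\rfloor .$$
Then $M^E\le M(K/\ell)^{1/4}$ and $k_0+j\le3\sqrt K+\ell/M^2$. Since $1\le\ell\le K$,
$$(k_0+j)M^E\le3MK^{3/4}+K/M\le K.$$
Moreover, $M^j\le M2^\ell\le M\Lambda$ and $E\le(\log K)/(8M)$, so
$$2EM^j\le\tfrac14\Lambda\log K=\tfrac12\log K+\tfrac14\log\Gamma\le\log(\Gamma k_0).$$
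Proposition 3.4 now gives $N_B(K,\Gamma)\ge jE\ge\ell\log(2K/\ell)/(32M^3)$. □

Comparing with Remark 2.1, the bilevel problem needs asymptotically more negative calls than the single-level problem whenever $\log\Gamma/\log K\to\infty$.

## 4 A Method with Few Negative Calls

### 4.1 Proposed Method

The adversary of Section 3 hides the scale at which the two objectives trade against each other. Our method searches for this scale, represented by the weight $\lambda$ in $F_\lambda=g+\lambda f$. It works in rounds with accuracies $\epsilon=1,\frac12,\frac14,\dots$ and maintains the following data.

**Definition 5.** An *$\epsilon$-state* consists of points $y,q\in S$ and a weight $\lambda\in(0,1]$ with
$$G_0(y)\le\epsilon,\qquad G_0(q)\le4\epsilon,\qquad G_\lambda(q)\le4\epsilon.$$
It may also contain a *witness*, which is a pair $(p,w)$ with $p\in S$, $w>0$ and
$$\lambda(f^*-f(p))\ge w,\qquad G_0(p)\le48w.$$
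A state without a witness must have $\lambda=1/3$. The *output* of the state is $(4\epsilon p+wq)/(4\epsilon+w)$ if it has a witness, and $q$ otherwise.

A witness has upper-level value strictly below $f^*$, and mixing it with $q$ cancels the upper-level error of $q$. Let $\gamma=\log(2+\log\Gamma)$.

**Algorithm 2:** Round $t$, for $t=0,1,2,\dots$, with $\epsilon=2^{-t}$.

> *Exact round*, used if $2^t<1024\gamma^2$:
>
> 1. Set $y\leftarrow\operatorname{CG}(\epsilon)$ and $\beta\leftarrow g(y)$.
> 2. Set $q\leftarrow\operatorname{Cut}(\beta,\epsilon)$ and $p\leftarrow\operatorname{Cut}(\beta+2\epsilon,\epsilon)$.
> 3. Set $\Delta\leftarrow\max\{f(q)-f(p),2\epsilon\}$ and $\lambda\leftarrow\epsilon/(\Delta+\epsilon)$.
> 4. If $\Delta>2\epsilon$, the witness is $(p,\epsilon/3)$. Otherwise there is none.
>
> *Lazy round*, used otherwise:
>
> 1. Set $y\leftarrow\operatorname{Refine}(0,y,\epsilon)$, $\beta\leftarrow g(y)$ and $r\leftarrow\operatorname{Refine}(\lambda,q,\epsilon)$.
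> 2. If $g(r)\le\beta+2\epsilon$, set $q\leftarrow r$ and end the round.
> 3. Otherwise obtain $(i,v)$ from Algorithm 3. The new witness is $(r,(g(r)-\beta)/32)$ if $i=0$, and $(q,\epsilon/2)$ if $i\ge1$.
> 4. Set $q\leftarrow v$ and $\lambda\leftarrow2^{-i-4}\lambda$.

The output $x_k$ is that of the last completed state, or $x_0$ if there is none. To fit Definition 3, we pad round $t$ to exactly $180\cdot2^t$ calls. The padding calls have no cut, $c=0$ and $\tau=1$, so they are positive. An implementation would skip them.

Algorithm 3 uses the current $q,\lambda,\beta,\epsilon$ through the quantities
$$\mu_i=2^{-i-4}\lambda,\qquad\underline f=f(q)-\frac{16\epsilon}\lambda,\qquad h_i(x)=g(x)-\beta-2\epsilon+\mu_i\big(f(x)-\underline f\big)\qquad(i\ge0).$$
The functions $h_i$ and $F_{\mu_i}$ differ by a constant. The search keeps an iterate $v_i$ for each candidate index $i$. To *test* a set of indices with weights $\omega_i>0$ is to make the call, with no cut, that asks for $s\in S$ with
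$$\sum_i\omega_i\big[h_i(v_i)+\langle\nabla h_i(v_i),s-v_i\rangle\big]<0.\tag{5}$$
After a positive answer $s$, every tested iterate $v_i$ is replaced by $\operatorname{Step}(\mu_i,v_i,s)$.

**Algorithm 3:** Search for the weight.

> *Stage 1.* Set $\mathrm{lo}\leftarrow-1$, $\mathrm{hi}\leftarrow0$ and $v_0\leftarrow q$. While $h_{\mathrm{hi}}(v_{\mathrm{hi}})>\epsilon$:
>
> 1. Test the single index $\mathrm{hi}$.
> 2. If the call is negative, set $v_{2\mathrm{hi}+1}\leftarrow v_{\mathrm{hi}}$, then $\mathrm{lo}\leftarrow\mathrm{hi}$, then $\mathrm{hi}\leftarrow2\mathrm{hi}+1$.
>
> *Stage 2.* Fix $A=\log(\mathrm{hi}+1)$. Call $i$ *alive* while $\mathrm{lo}<i<\mathrm{hi}$. Set $v_i\leftarrow q$ for all alive $i$. While some index is alive:
>
> 1. If some alive $i$ has $h_i(v_i)\le\epsilon$, set $\mathrm{hi}\leftarrow i$ and skip steps 2 and 3.
> 2. Give each alive $i$ the weight $\omega_i=\exp(Ah_i(v_i)/\epsilon)$. Choose an alive $m$ such that the alive indices $i\le m$ and the alive indices $i\ge m$ each carry at least half of the weight.
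> 3. Test the alive indices $i\ge m$ with these weights. If the call is negative, set $\mathrm{lo}\leftarrow m$.
>
> **Result:** $(\mathrm{hi},v_{\mathrm{hi}})$.

Stage 1 is a doubling search [1]. The exponential weights of Stage 2 are adapted from binary search with erroneous answers [11], since a positive call does not prove that an index is acceptable. Ordinary bisection would spend $O(1/\epsilon)$ calls on each of about $A$ indices. The joint test (5) lets all indices share $O(1/\epsilon)$ calls.

### 4.2 Convergence Analysis

Assumptions 1 and 2 hold throughout this subsection.

**Lemma 4.1.** *The output $x$ of an $\epsilon$-state lies in $S$ and has $\operatorname{err}(x)\le196\epsilon$.*

*Proof.* Since $F_\lambda(q)\le F_\lambda(x^*)+4\epsilon$ and $g(q)\ge g^*$, we have $\lambda(f(q)-f^*)\le4\epsilon$. Without a witness, this gives $\operatorname{err}(q)\le12\epsilon$.

With a witness, put $\theta=4\epsilon/(4\epsilon+w)$. By convexity,
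$$\lambda(f(x)-f^*)\le-\theta w+4(1-\theta)\epsilon=0,\qquad G_0(x)\le48\theta w+4\epsilon\le196\epsilon.\qquad\square$$

**Lemma 4.2.** *An exact round makes $6/\epsilon$ calls and produces an $\epsilon$-state.*

*Proof.* Each of the three routines makes $2/\epsilon$ calls. Lemma 2.2 gives
$$G_0(y)\le\epsilon,\qquad g(q)\le\beta+\epsilon\le g^*+2\epsilon,\qquad G_0(p)\le4\epsilon,\qquad f(q)\le f^*+\epsilon.$$

Let $x\in S$ and $\theta=\epsilon/(G_0(x)+\epsilon)$. The value of $g$ at $q+\theta(x-q)$ is at most $g(q)+\theta G_0(x)\le\beta+2\epsilon$. Lemma 2.2 and convexity therefore give
$$f(p)\le f(q)-\theta(f(q)-f(x))+\epsilon.$$
Hence $\theta(f(q)-f(x))\le\Delta+\epsilon$, which is equivalent to $\lambda(f(q)-f(x))\le G_0(x)+\epsilon$. It follows that $F_\lambda(q)-F_\lambda(x)\le G_0(q)+\epsilon\le3\epsilon$.

If $\Delta=2\epsilon$, then $\lambda=1/3$. Otherwise $\lambda(f^*-f(p))\ge\epsilon(\Delta-\epsilon)/(\Delta+\epsilon)\ge\epsilon/3$, so $(p,\epsilon/3)$ is a witness. □

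In the next three results, a lazy round starts from a $2\epsilon$-state. Thus $\Gamma<\infty$ and $\epsilon\le1/1024$. By Lemma 2.1, after step 1 we have
$$G_0(q)\le8\epsilon,\qquad G_\lambda(q)\le8\epsilon,\qquad g^*\le\beta\le g^*+\epsilon.$$
Consequently $h_i(q)\le h_0(q)=g(q)-\beta-\epsilon\le7\epsilon$ for all $i$.

We call an index $i$ *refuted* if $\mu_i(f^*-f(q))\ge\epsilon$. Every index below a refuted index is refuted. By Assumption 2,
$$i\text{ refuted}\ \Longrightarrow\ \mu_i\ge\epsilon/\Gamma\ \Longrightarrow\ i+4\le\log(\Gamma/\epsilon).\tag{6}$$

**Lemma 4.3.**

1. *Let $x\in S$ and $h_i(x)\le h_0(q)$. Then $h_{i'}(x)\le h_i(x)$ for all $i'\ge i$, and both $G_0(x)$ and $G_{\mu_i}(x)$ are at most $h_i(x)+3\epsilon$.*
2. *If a test is negative, the smallest tested index is refuted.*

*Proof.* For part 1, we first show that $f(x)\ge\underline f$. Suppose instead that $\xi=\lambda(\underline f-f(x))>0$. From $G_\lambda(q)\le8\epsilon$ we obtain
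$$g(x)\ge g(q)+\lambda(f(q)-f(x))-8\epsilon=g(q)+8\epsilon+\xi.$$
Then $h_i(x)\ge g(q)-\beta+6\epsilon+\xi-\xi/16>h_0(q)$, a contradiction.

The inequality $f(x)\ge\underline f$ gives the monotonicity in $i$. It also gives $h_i(x)\ge g(x)-\beta-2\epsilon\ge G_0(x)-3\epsilon$. A minimiser of $h_i$ over $S$ satisfies the hypothesis of part 1, so $\min_Sh_i\ge-3\epsilon$. Hence $G_{\mu_i}(x)=h_i(x)-\min_Sh_i\le h_i(x)+3\epsilon$.

For part 2, inequality (5) fails at $s=x^*$. By convexity, $h_i(x^*)\ge0$ for some tested $i$. Since $\beta\ge g^*$, this implies $\mu_i(f^*-\underline f)\ge2\epsilon$. As $\mu_i(f(q)-\underline f)\le\epsilon$, the index $i$ is refuted, and so are all smaller indices. □

**Proposition 4.4.** *Algorithm 3 returns $(i,v)$ such that $G_0(v)\le4\epsilon$, $G_{\mu_i}(v)\le4\epsilon$, and either $i=0$ or $i-1$ is refuted. It makes at most $137/\epsilon$ calls, of which at most $12\log(2i+1)$ are negative.*

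*Proof.* By induction with Lemmas 2.1 and 4.3, every iterate lies in $S$ and satisfies
$$h_i(v_i)\le h_0(q)\le7\epsilon,\qquad G_{\mu_i}(v_i)\le10\epsilon<1.$$
The index $\mathrm{lo}$ is always $-1$ or refuted. On termination, $\mathrm{hi}=\mathrm{lo}+1$ and $h_{\mathrm{hi}}(v_{\mathrm{hi}})\le\epsilon$. Lemma 4.3 then gives the stated properties of the result.

It remains to count calls. Every tested index has $h_i(v_i)>\epsilon$. For a positive answer $s$, put $d_i=\langle\nabla h_i(v_i),v_i-s\rangle$. Inequality (5) and Lemma 2.1 give
$$\sum_i\omega_id_i>\epsilon\sum_i\omega_i,\qquad d_i\le\sqrt{40\epsilon},\tag{7}$$
where the sums run over the tested indices.

*Stage 1.* The value $h_{\mathrm{hi}}(v_{\mathrm{hi}})$ never increases, and it lies in $(\epsilon,7\epsilon]$ before each call. Each positive call lowers it by at least $\epsilon^2/4$, so there are at most $24/\epsilon+1$ positive calls. Each negative call doubles $\mathrm{hi}+1$. By (6) the stage ends, and it makes exactly $A$ negative calls.

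If $A\ge1$, the stage ends with $\mathrm{lo}+1=2^{A-1}$. The index $i$ that is finally returned exceeds this value of $\mathrm{lo}$. With (6), we obtain in all cases
$$2^A\le2i+1,\qquad2^A\le2\log(\Gamma/\epsilon).$$
Since $1/\epsilon\ge1024\gamma^2$ and $\gamma\ge1$, the second inequality yields
$$A\le1+\gamma+\log\log\frac1\epsilon\le\frac1{16\sqrt\epsilon}+\frac1{8\sqrt\epsilon}\le\frac1{4\sqrt\epsilon}.\tag{8}$$

*Stage 2.* This stage makes calls only if $A\ge2$. Let $W$ be the total weight of the alive indices. It never increases. Initially $W\le2^A\mathrm e^{7A}\le\mathrm e^{8A}$, and $W>\mathrm e^A$ before each call.

A negative call removes at least half of $W$. There are therefore at most $7A/\ln2+1\le11A$ negative calls.

A positive call multiplies each tested weight by at most $\exp(-A(d_i)_+^2/(4\epsilon))$. By (7) and (8), $Ad_i\le2$. For every real $d\le2/A$,
$$1-\exp\Big(-\frac{Ad_+^2}{4\epsilon}\Big)\ge\min\Big\{\frac12,\frac{Ad_+^2}{8\epsilon}\Big\}\ge\frac A4\Big(d-\frac\epsilon2\Big).$$
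Here we used $1-\mathrm e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$, and $d_+^2\ge2\epsilon d-\epsilon^2$. The tested indices carry at least half of $W$. By (7), a positive call thus lowers $W$ by at least
$$\frac A4\sum_i\omega_i\Big(d_i-\frac\epsilon2\Big)\ge\frac{A\epsilon}{16}W.$$
Hence there are at most $112/\epsilon+1$ positive calls.

The two stages together make at most $12A\le12\log(2i+1)$ negative calls. By (8), their total number of calls is at most $136/\epsilon+2+3/\sqrt\epsilon\le137/\epsilon$. □

**Lemma 4.5.** *A lazy round turns a $2\epsilon$-state into an $\epsilon$-state with at most $180/\epsilon$ calls. At most $2+12\log(2i+1)$ of them are negative, where $i$ is the index returned by Algorithm 3, or $0$ if it is not run.*

*Proof.* By Lemma 2.1, step 1 makes two negative calls and at most $40/\epsilon$ positive calls. It gives $G_0(y)\le\epsilon$ and $G_\lambda(r)\le\epsilon$. Adding the counts of Proposition 4.4 proves both bounds on calls.

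If the round ends in step 2, then $G_0(r)\le3\epsilon$, and the weight and any witness are unchanged. We therefore have an $\epsilon$-state. Otherwise Proposition 4.4 gives the conditions on the new point $q=v$ and the new weight $\mu_i$. It remains to check the witness. Below, $q$ and $\lambda$ denote the old values.

Suppose that $i=0$, and put $\delta=g(r)-\beta>2\epsilon$. From $G_\lambda(r)\le\epsilon$ we get
$$\lambda(f^*-f(r))\ge G_0(r)-\epsilon\ge\delta/2.$$
Thus $\mu_0(f^*-f(r))\ge\delta/32=w$, and $G_0(r)\le\delta+\epsilon\le48w$.

Suppose that $i\ge1$. Then $i-1$ is refuted, so $\mu_i(f^*-f(q))\ge\epsilon/2=w$. Also $G_0(q)\le8\epsilon\le48w$. □

**Theorem 4.6.** *Suppose that Assumptions 1 and 2 hold, and let $B_0=141120$. The outputs of Algorithm 2 are feasible, and for every $k\ge180$,*
$$f_{\text{upper}}(x_k)-f^*_{\text{upper}}\le\frac{B_0C_{\text{upper}}}k,\qquad f_{\text{lower}}(x_k)-f^*_{\text{lower}}\le\frac{B_0C_{\text{lower}}}k.$$
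*For every $K\ge2$, the number of negative calls among the first $K$ is at most*
$$38\log K\,\log\Lambda+12288\,\gamma^2.$$

*Proof.* By Lemmas 4.2 and 4.5, round $t$ fits into its $180\cdot2^t$ calls and produces a $2^{-t}$-state. If $t$ is the last round completed after $k\ge180$ calls, then $k<720\cdot2^t$. Lemma 4.1 gives $\operatorname{err}(x_k)\le196\cdot720/k=B_0/k$.

The exact rounds make at most $\sum_{2^t<1024\gamma^2}6\cdot2^t\le12288\gamma^2$ negative calls.

Every lazy round begun within the first $K$ calls has $1\le t\le\log K$. Let $i_t$ be its index from Lemma 4.5. The weight $\lambda$ starts at most $1$, and round $t$ multiplies it by at most $2^{-i_t}$. If $i_t\ge1$, then $i_t-1$ is refuted, so by (6) the new weight is at least $2^{-t}/(2\Gamma)\ge1/(2\Gamma K)$. Applying this to the last round with $i_t\ge1$ gives
$$\sum_ti_t\le\log(2\Gamma K).$$
There are at most $\log K$ of these rounds. By Jensen's inequality, and because $x\log(1+c/x)$ increases in $x$ for $c>0$,
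$$\sum_t\log(2i_t+1)\le\log K\,\log\Big(1+\frac{2\log(2\Gamma K)}{\log K}\Big)\le\log K\,\log(1+2\Lambda)\le3\log K\,\log\Lambda.$$
By Lemma 4.5, these rounds make at most $2\log K+36\log K\log\Lambda\le38\log K\log\Lambda$ negative calls. □

**Corollary 4.7.** *Fix an integer $B\ge B_0$. There are constants $c,c'>0$ such that, for all sufficiently large $K$ and all $\Gamma\in[1,\infty]$,*
$$c\,\ell\log(2K/\ell)\le N_B(K,\Gamma)\le c'\min\{K,\ \ell(\ell+\log K)\}.$$
*In particular:*

1. *If $\log\Gamma\le K^\rho$ for a fixed $\rho>0$, then $N_B(K,\Gamma)=\Theta\big(\log K\cdot\log(2+\log\Gamma/\log K)\big)$.*
2. *If $\log\Gamma\ge2^K$, then $N_B(K,\Gamma)=\Theta(K)$.*

*Proof.* The lower bound is Theorem 3.5. Theorem 4.6 provides a method of rate $B$, so $N_B\le K$. This settles the case $\ell=K$.

Otherwise $\ell=\log\Lambda$. Since $2+\log\Gamma\le\Lambda\log K$, we have $\gamma\le\ell+\log\log K$. Hence $\gamma^2=O(\ell^2+\log K)$, and Theorem 4.6 gives the upper bound.

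In case 1, $\ell=\log\Lambda=O(\log K)$, so both bounds have order $\ell\log K$. In case 2, $\ell\ge K-\log\log K$, so both have order $K$. □

*Remark 4.1.* Algorithm 2 does not need to know $K$. Its lazy rounds use neither cuts nor the minimisers returned by negative calls, so all cached points remain feasible for later calls. It accesses the objectives only through values and gradients. These evaluations are not counted in our model; Stage 2 uses $O(\log(\Gamma/\epsilon))$ of them per call. The constants have not been optimised.

## 5 Conclusion

For deterministic methods in high dimension, lazification behaves differently with two levels than with one. The range-free guarantee of ACG-BiO requires a constant fraction of the calls to be negative, whereas logarithmically many suffice for a single level. A range-dependent guarantee, as for RACG-BiO, requires $\Theta(\log K)$ negative calls. More generally, we determined the optimal order whenever $\log\Gamma$ is at most polynomial in $K$.

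Two questions remain open. Our bounds do not match in general when $\log K\ll\log\log\Gamma\ll K$. Also, the adversary builds the feasible region from the method's queries, so the lower bounds do not cover randomised methods on instances fixed in advance.
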